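# Can Predictive Coding Learn XOR from Near the Origin? Deep Networks Collapse to Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) relaxes the activities of a network before each weight update. This relaxation turns the degenerate saddle at the origin into a strict one, which has been taken as evidence that PC makes deep networks easier to train. We study where the escape leads, for tanh networks of any depth and width with binary labels. We first prove that linear regression is an attractor of PC. From an open set of weights, and on every dataset satisfying a moment condition, the energy tends to zero while the network converges to the linear least-squares predictor. We then prove that almost every sufficiently small initialisation falls into this attractor when the labels are nearly uncorrelated with the inputs. In particular, PC started near the origin never learns XOR or parity, however long it is trained. Backpropagation can learn from the same starting points. Inference therefore replaces a slow saddle with a permanent trap, and the vanishing energy gives no sign of the failure.

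## 1 Introduction

Predictive coding (PC) trains a neural network with local rules and is a leading candidate for how the brain might do without backpropagation (BP) [2, 3]. It clamps the input and the label, lets the hidden activities settle at a minimum of an energy, and then lowers the same energy with respect to the weights. A central question is whether this inference phase helps or harms learning.

Innocenti, Achour, Singh and Buckley [1] gave strong evidence that it helps. For deep linear networks, they proved that the origin, a highly degenerate saddle of the loss, is a strict saddle of the equilibrated energy. They also observed fast escapes in non-linear networks. Later work showed that PC approaches BP in wide, suitably parameterised linear networks, and singled out the fast saddle regime as the one where PC has shown a potential benefit [4] (see §A.2).

These results describe how PC leaves the origin, but not what it learns afterwards. The Hessian computed in [1] gives a reason for doubt. With two or more hidden layers, its only non-zero block is determined by the covariance of the labels. The inputs do not appear in it, so the escape need not teach the network anything about them.

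Here we follow the non-linear dynamics for all time. When inputs and labels are nearly uncorrelated, the escape builds, layer by layer, a pathway that copies the label into every hidden unit. The first layer is left to perform linear regression on this copy, and the network never moves beyond that solution. A linear theory cannot detect this failure, because for a linear network linear regression is the correct answer.

We give the setup in §2, state the results in §3 and discuss them in §4. Appendix A contains related work and all proofs.

### 1.1 Summary of contributions

- We prove that **linear regression attracts PC** in tanh networks of any depth and width (Theorem 1). The condition on the data holds whenever linear regression fits poorly enough.
- We prove that **almost every small initialisation is captured** on tasks with nearly uncorrelated labels, including XOR and parity (Theorem 2). The energy vanishes, while the loss stays near that of the zero predictor forever.
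- We show that **the failure is caused by inference**. On an open set of starting points arbitrarily close to the origin, BP fits XOR exactly and PC converges to the zero function (Theorem 3).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $W_{k:\ell}=W_k\cdots W_\ell$. The symbol $\mathbb E$ denotes the average over a finite dataset of inputs $x\in\mathbb R^d$ and labels $y\in\{-1,1\}$.

### 2.1 Networks and data

Fix any depth $L\ge2$ and any hidden widths $n_1,\dots,n_{L-1}$, with $n_L=1$. For $\phi=\tanh$ and $\theta=(W_1,\dots,W_L)$, the network and its loss are

$$f_\theta(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),\qquad \mathcal L(\theta)=\tfrac12\mathbb E\,(y-f_\theta(x))^2. \tag{1}$$

A constant input coordinate provides first-layer biases. The zero predictor has loss $1/2$. We call $W_2,\dots,W_L$ the *upper weights*. Define

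$$\Sigma=\mathbb E[xx^T],\quad \Sigma_{xy}=\mathbb E[yx],\quad \beta=\Sigma^{-1}\Sigma_{xy},\quad M=\mathbb E[(1-y\beta^Tx)\,xx^T]. \tag{2}$$

Thus $\beta^Tx$ is the least-squares predictor. Fix constants $X\ge1$ and $\mu>0$.

**Definition 1.** *Admissible data.* A dataset is admissible if $|x|\le X$ for all samples, $\Sigma\succeq\mu I$ and $M\succeq\frac\mu2I$.

Any dataset with $\Sigma,M\succ0$ is admissible for some $X,\mu$. If $\mathbb E|u^Tx|^3\le k_3(u^T\Sigma u)^{3/2}$ for all $u$, then Hölder's inequality gives $M\succeq(1-k_3\sqrt{\beta^T\Sigma\beta})\Sigma$. So $M\succ0$ whenever linear regression removes less than a fraction $k_3^{-2}$ of the loss. For large Gaussian samples this fraction is about $\pi/8\approx39\%$, whatever the labels.

### 2.2 Predictive coding (PC)

We use the standard energy [2, 3]. For one sample, with the output clamped to $z_L=y$, it is

$$\mathcal F=\tfrac12|z_1-W_1x|^2+\tfrac12\sum_{\ell=2}^L|z_\ell-W_\ell\phi(z_{\ell-1})|^2. \tag{3}$$

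The equilibrated energy is $\mathcal F^*(\theta)=\mathbb E\min_z\mathcal F$. We compare the gradient flows

$$\text{PC: }\ \dot\theta=-\nabla\mathcal F^*(\theta),\qquad\qquad\text{BP: }\ \dot\theta=-\nabla\mathcal L(\theta), \tag{4}$$

and write $f_t$ for the network at time $t$.

An *equilibrium* is a critical point of (3) in the hidden activities. We call $\theta$ *regular* if every sample has exactly one equilibrium and the activity Hessian there is positive definite. We prove that our PC trajectories are regular at all times. Our conclusions therefore do not depend on how inference is initialised.

Since $\phi$ is odd, negating all weights into and out of a hidden unit commutes with both flows. We call this a *sign flip*.

## 3 Theoretical results

### 3.1 Linear regression as an attractor

Suppose that all upper weights are positive. Let $\alpha$ be their sum and $\omega$ the smallest of them. We measure how uneven they are by

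$$K=\frac\alpha\omega,\qquad \Gamma=\max_{2\le\ell<L}\|W_{\ell+1}^TW_{\ell+1}-W_\ell W_\ell^T\|,\qquad \Lambda=1+K+\Gamma,$$

with $\Gamma=0$ if $L=2$. Let $\mathcal U$ be the set of $\theta$ whose upper weights are positive after sign flips and which satisfy

$$\alpha>\alpha_*,\qquad \Lambda<\alpha^\gamma,\qquad \|W_1\|<\alpha^{-L}. \tag{5}$$

This set is open. It contains the point $W_1=0$, $W_\ell=s\mathbf 1\mathbf 1^T/\sqrt{n_\ell n_{\ell-1}}$ for every large $s$.

> **Theorem 1 (Collapse to linear regression).** There are $\gamma,\alpha_*,C>0$, depending only on the architecture, $X$ and $\mu$, with the following property. For every admissible dataset, PC started in $\mathcal U$ is regular for all time, its upper weights diverge, and
> $$\mathcal F^*(\theta(t))+\sup_{|x|\le X}|f_t(x)-\beta^Tx|\le C\,t^{-1/(8L)}. \tag{6}$$

The proof (§A.3.3) follows a simple mechanism. When the upper weights are large, inference can explain the label with a tiny change of the first hidden layer. All samples then have almost the same hidden activities, up to the sign of their label. The first layer predicts this pattern from the input, which is a linear regression problem.

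To learn a non-linear feature, first-layer units would have to become different from one another. But inference puts every unit on the side of tanh where its contribution to the label is concave. Differences between units therefore cost energy at second order, with a curvature governed by $M$. A non-linear feature pays off only at third order.

### 3.2 The escape from the origin

The next result shows that the dynamics near the origin lead into this trap.

> **Theorem 2 (Small initialisations never learn).** There is an exponent $A$, depending only on the architecture, $X$ and $\mu$, such that the following holds for Lebesgue-almost every $\bar\theta$ and all $0<\sigma<\sigma_0(\bar\theta)$. On every dataset with
> $$|x|\le X,\qquad \Sigma\succeq\mu I,\qquad |\Sigma_{xy}|\le(\log 1/\sigma)^{-A},$$
> PC started at $\sigma\bar\theta$ is regular for all time and enters $\mathcal U$. The bound (6) holds for all $t\ge(\log1/\sigma)^A$, and
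> $$\sup_{t\ge0}\ \sup_{|x|\le X}|f_t(x)|\le\frac1{\log 1/\sigma},\qquad\text{so}\qquad \inf_{t\ge0}\mathcal L(\theta(t))\ge\frac12-\frac1{\log1/\sigma}. \tag{7}$$
> The conclusion also holds for every $\bar\theta$ with positive upper weights.

For independent $\mathcal N(0,\sigma^2)$ weights, the conclusion therefore has probability tending to one as $\sigma\to0$. XOR and all parities of two or more uniform bits have $\Sigma_{xy}=0$, so on these tasks $f_t\to0$.

Exact decorrelation is not needed. Consider any distribution with bounded, non-degenerate inputs and uncorrelated labels. By Markov's inequality, the theorem applies with probability tending to one to $(\log1/\sigma)^{2A+1}$ or more independent samples from it.

The proof (§A.3.4) shows that the layers grow in sequence. First $W_L$ grows along the negative curvature found in [1]. This destabilises $W_{L-1}$, which destabilises $W_{L-2}$, and so on. Each layer becomes positive, up to sign flips, while it is still small. The inputs play no part at leading order.

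### 3.3 Comparison with backpropagation

By XOR we mean the four samples $x=(x_1,x_2,1)$, $y=x_1x_2$, with $x_1,x_2=\pm1$.

> **Theorem 3 (BP learns from the same initialisations).**
>
> (a) Let $L\ge3$, $\Sigma_{xy}=0$ and $\mathbb E[yx^{\otimes3}]\ne0$, as for XOR. There is $c>0$ such that, for a set of $\bar\theta$ of standard Gaussian measure $1/2$ and all small $\sigma$, BP started at $\sigma\bar\theta$ reaches $\mathcal L\le\frac12-c$ in time polynomial in $1/\sigma$.
>
> (b) Consider XOR with any $L\ge2$ and $n_1=4$. Every neighbourhood of the origin contains a non-empty open set from which BP converges to $\mathcal L=0$, while PC has $\mathcal F^*\to0$ and $f_t\to0$.

The proof is in §A.3.5.

## 4 Discussion

### 4.1 Implications

Our results confirm the fast escape predicted in [1] and show its price. In a non-linear network of any depth, the energy becomes small in time polylogarithmic in $1/\sigma$. On the tasks of Theorem 2, however, this decrease comes from making the label cheap to infer, and the predictions barely change. Strict saddles alone are therefore not enough to conclude that PC learns well, since the obstruction lies at infinity in weight space.

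The results also bear on prospective configuration, the proposal that activities should adapt to the target before the weights do [3]. Here the activities adapt so completely that they lose the differences between samples from which features would be built. Weak nudging [9] and output rescaling [4] both limit this adaptation, and both fall outside our setting.

### 4.2 Limitations

We treat the energy (3) with tanh units, binary labels, exact inference and gradient flow. We do not cover weight decay, gradient noise, adaptive optimisers or biases above the first layer. The architecture is fixed as $\sigma\to0$, the constants are not optimised, and we report no experiments.

Theorem 1 allows substantial correlation between inputs and labels, but we prove capture from small initialisations only when the correlation is small. There is thus no conflict with the success of PC on image benchmarks. Finally, Theorem 3 separates the two algorithms but does not show that BP fits XOR with high probability.

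## A Appendix

### A.1 General notation and definitions

The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the architecture, $X$ and $\mu$. Inequalities between arrays, products of vectors and relations such as $u=(1+O(\delta))v$ are entrywise. We write $\|\cdot\|_1$ for the sum of absolute entries.

By oddness we may replace each sample $(x,y)$ by $(yx,1)$. **From now on all labels equal 1**, so $\Sigma_{xy}=\mathbb Ex$.

The input enters only through the *drive* $m=W_1x$. Let $e_\ell$ be the prediction errors in (3), and put $h_\ell=\phi(z_\ell)$ and $\rho=e_L$. Equilibria are the solutions of

$$z_1=m+e_1,\quad z_\ell=W_\ell h_{\ell-1}+e_\ell,\quad z_L=1,\qquad e_\ell=\phi'(z_\ell)q_\ell,\quad q_\ell=W_{\ell+1}^Te_{\ell+1}\ \ (\ell<L). \tag{8}$$

The energy is coercive in $z$, so a minimiser exists. Equilibria are bounded locally uniformly in $\theta$ because $\phi$ is bounded. By the implicit function theorem, the regular set is open and $\mathcal F^*$ is analytic on it. There the PC flow is

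$$\dot W_1=\mathbb E[e_1x^T],\qquad \dot W_\ell=\mathbb E[e_\ell h_{\ell-1}^T]. \tag{9}$$

Since $\int|\dot\theta|^2dt\le\mathcal F^*(\theta(0))$, the flow cannot diverge in finite time. At zero drive the minimiser has $|e|\le1$, by comparison with zero hidden activities.

### A.2 Related work

**Theories of PC.** The closest results are [1, 4], whose theorems concern linear networks. Convergence and stability of PC are studied in [5, 6], without identifying the predictor learned by a deep non-linear network. Weight growth was observed and linked to slow test-time inference in [7]. That the PC energy can be an arbitrarily loose bound on the likelihood was shown in [8]. Our contribution is to determine the limiting predictor and to prove that small random initialisations reach it.

**Saddles and alignment.** Small-initialisation dynamics of BP are studied in [10, 11]. We borrow the imbalance matrices in $\Gamma$ from [12] and their use in bounding second singular values from [13]. Tracking ratios of positive entries follows Birkhoff [14].

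### A.3 Proofs and derivations

#### A.3.1 Inference at non-negative weights

**Lemma 1.** Let $(z,e)$ and $(z',e')$ be equilibria for the same upper weights with drives $m$ and $m'$. Write $\Delta$ for unprimed minus primed quantities. Then

$$\langle\Delta e_1,\Delta m\rangle=-|\Delta e|^2-\sum_{\ell<L}\sum_j\kappa_{\ell j}(\Delta z_{\ell j})^2,\qquad \kappa=-\int_0^1(q'+\tau\Delta q)\,\phi''(z'+\tau\Delta z)\,d\tau.$$

The activity Hessian at an equilibrium is the form $d\mapsto|\iota|^2+\sum\kappa_{\ell j}d_{\ell j}^2$. Here $\kappa=-q\phi''(z)$, $d_L=0$, $\iota_1=d_1$ and $\iota_\ell=d_\ell-W_\ell(\phi'(z_{\ell-1})d_{\ell-1})$.

*Proof.* By (8) and $\Delta z_L=0$,

$$|\Delta e|^2=-\langle\Delta e_1,\Delta m\rangle+\sum_{\ell<L}\big(\langle\Delta e_\ell,\Delta z_\ell\rangle-\langle\Delta q_\ell,\Delta h_\ell\rangle\big).$$

Each unit contributes $q(\phi'(z)\Delta z-\Delta h)+q'(\Delta h-\phi'(z')\Delta z)$ to the sum. Taylor's formula shows that this equals $-\kappa(\Delta z)^2$. The Hessian follows by differentiating (3) twice. ∎

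**Lemma 2.** Let $2\le k\le L$, and let all upper weights have norm at most $B\ge2$. Suppose that $W_\ell\ge0$ for $\ell\ge k$, that $\|W_\ell\|\le\epsilon$ for $2\le\ell<k$, and that $|m|\le\epsilon$. If $\epsilon\le B^{-C_0}$ for a large constant $C_0$, the equilibrium is unique and its Hessian is at least $B^{-C}I$. Its first two derivatives in $m$ are bounded by $B^C$, and

$$\rho>0,\qquad\langle e_1(m)-e_1(0),m\rangle\le\epsilon B^C|m|^2.$$

*Proof.* Every equilibrium has $|\rho|\le B^C$, and hence $|e|,|q|,|z|\le B^C$. Errors in layers $\ell\ge k-1$ have the sign of $\rho$, and the prediction entering layer $k-1$ is $O(\epsilon)$. If $\rho\le0$, forward induction gives $z_L\le\epsilon B^C<1$, a contradiction.

So $\rho>0$. For $\ell\ge k-1$ this gives $q_\ell\ge0$ and $z_\ell\ge-\epsilon B^C$. For $\ell<k-1$ we have $|q_\ell|\le\epsilon B^C$. Since $-\phi''(z)\ge2\min(z,0)$ and $|\phi''|\le1$, every $\kappa$ in Lemma 1 is at least $-\epsilon B^C$.

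Forward induction also gives $|\Delta z|\le B^C(|\Delta e|+|\Delta m|)$ and $|d|\le B^C|\iota|$. Lemma 1 now yields uniqueness, the Hessian bound and the last inequality. Implicit differentiation gives the derivative bounds. ∎

#### A.3.2 Large positive weights

For positive upper weights, let $(z^0,e^0)$ be the equilibrium at zero drive. By Lemma 2 it is unique, and all its entries are positive. Put $\zeta=z_1^0=e_1^0$. The next lemma makes the copying of the label precise.

**Lemma 3.** Fix $r_*$. Suppose that $m=(1-r)\zeta+v$ with $|r|\le r_*$ and $|v_j|\le\delta\zeta_j$, where $\delta\ge\omega^{-2}$ is small enough. Then

$$|z_\ell^0|\le C/\omega\ \ (\ell<L),\qquad e_\ell^0\le C\omega^{-2}z_\ell^0\ \ (\ell\ge2). \tag{10}$$

Every equilibrium at drive $m$ satisfies

$$z_\ell=(1+O(\delta))z_\ell^0,\qquad e_\ell=(r+O(\delta))e_\ell^0, \tag{11}$$

and the forward pass from $m$ outputs $1-r+O(\delta)$. The constants may depend on $r_*$.

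*Proof.* We have $\omega\|h_\ell^0\|_1\le\min_jz^0_{\ell+1,j}$. Downward induction from $z_L=1$ gives the first bound in (10). The second follows from $z^0_{\ell j}\ge\omega h^0_{\ell-1,i}\ge c\omega e^0_{\ell-1,i}\ge c\omega^2e^0_{\ell j}$. Consequently

$$z_\ell^0=(1+O(\omega^{-2}))W_\ell z_{\ell-1}^0,\qquad e_\ell^0=(1+O(\omega^{-2}))W_{\ell+1}^Te_{\ell+1}^0. \tag{12}$$

Take any equilibrium at drive $m$. All its errors have a common weak sign $\varsigma=\pm1$. Forward induction gives $\varsigma z_\ell\ge-Cz_\ell^0$. Together with $W_{\ell+1}\varsigma h_\ell\le\varsigma z_{\ell+1}$, this gives

$$\omega\|h_\ell\|_1\le|z_{\ell+1}|+C|z^0_{\ell+1}|.$$

So $|z_\ell|\le C/\omega$ for $\ell<L$, by downward induction. Both $\phi'(z)$ and $\phi(z)/z$ are therefore $1+O(\omega^{-2})$ in every hidden unit.

With $\varrho=\rho/\rho^0$, we obtain $e_\ell=\varrho(1+O(\omega^{-2}))e_\ell^0$. Forward induction using (10) and (12) gives

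$$z_\ell=\big(1-r+\varrho+O(\delta(1+|\varrho|))\big)z_\ell^0.$$

At $\ell=L$ this forces $\varrho=r+O(\delta)$, proving (11). The same forward induction with zero errors gives the output. ∎

**A ratio rule.** Suppose that a positive matrix obeys $\dot W_{ji}=(1+O(\delta))u_jw_i$, with $u,w>0$ and $\delta$ small. If at some instant $W_{ji}=K'W_{ji'}$ and $w_i\le(1+O(\delta))K'w_{i'}+p$, then direct differentiation gives

$$\frac d{dt}\log\frac{W_{ji}}{W_{ji'}}\le\frac{u_jp}{W_{ji}}+C\delta\,\frac d{dt}\log(W_{ji}W_{ji'}). \tag{13}$$

We apply this to a pair attaining the largest of finitely many ratios. It then bounds the derivative of the logarithm of that maximum almost everywhere.

**Lemma 4.** Suppose that on $[t_0,t]$ the flow is regular, Lemma 3 applies to all samples with a common small $\delta$, and $\mathbb Er\ge c$. Then all upper weights increase, $\dot\alpha\ge c\alpha^{1-2L}$, and

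$$\Lambda(t)\le C\Lambda(t_0)^6\,\alpha(t)^{C\delta}\log\alpha(t).$$

*Proof.* By (11), $\dot W_\ell=(1+O(\delta))(\mathbb Er)\,e_\ell^0(z_{\ell-1}^0)^T>0$. By (12), $\rho^0\ge c\alpha^{2-2L}$ and $\|z^0_{L-1}\|_1\ge c/\alpha$. This gives the bound on $\dot\alpha$.

Let $K_\ell$ be the largest ratio within a row of $W_{\ell+1}$ or, if $\ell\ge2$, within a column of $W_\ell$. By (12) and $z_1^0=e_1^0$, ratios within $z_\ell^0$ and within $e_\ell^0$ are at most $(1+O(\delta))K_\ell$. Rule (13) with $p=0$ gives $K_\ell(t)\le K(t_0)\alpha(t)^{C\delta}$. Any two entries of $W_\ell$ have ratio at most $K_\ell K_{\ell-1}$, where $K_L=1$.

By (12), $\frac d{dt}\|W_\ell\|_F^2=(2+O(\delta))(\mathbb Er)\rho^0$ for every $\ell\ge2$. Ratios of layer norms thus stay below $CK(t_0)$. Hence $K(t)\le CK(t_0)^3\alpha(t)^{C\delta}$.

Finally, the derivative of $W_{\ell+1}^TW_{\ell+1}-W_\ell W_\ell^T$ is $\mathbb E[q_\ell h_\ell^T-e_\ell(z_\ell-e_\ell)^T]$ plus its transpose. Its norm is at most

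$$C\,\mathbb E\big(|e_\ell|^2+|e_\ell||z_\ell|^3\big)\le C\omega^{-2}|e_\ell^0||z_\ell^0|\le C\omega^{-2}\alpha\,|e^0_{\ell+1}||z_\ell^0|\le CK^2\dot\alpha/\alpha.$$

Integration bounds $\Gamma$ and completes the proof. ∎

#### A.3.3 Collapse to linear regression (Theorem 1)

Let $\Pi$ be the orthogonal projector onto $\zeta^\perp$, and decompose

$$W_1=\zeta b^T+V,\qquad b=W_1^T\zeta/|\zeta|^2,\qquad V=\Pi W_1,\qquad \nu=\|V\|_F/|\zeta|.$$

A sample then has $r=1-b^Tx$ and $v=Vx$ in Lemma 3. We work on the maximal time interval on which the upper weights are positive and

$$\alpha\ge\alpha(0)/2,\qquad\Lambda\le\alpha^{8\gamma},\qquad|b|\le2|\beta|+1,\qquad\nu\le\alpha^{-1/2}. \tag{14}$$

We will show that this interval is infinite.

The symbols $\lesssim$, $\approx$ and $O_\Lambda$ hide factors $\Lambda^C$, with exponents independent of $\gamma$. Choose $\gamma$ so small that every such factor below is at most $\alpha^{1/100}$, and then choose $\alpha_*$ large.

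By (12), the entries of $z_\ell^0$ are $\approx\alpha^{\ell-1}|\zeta|$, those of $e_\ell^0$ are $\approx\alpha^{1-\ell}|\zeta|$, and $|\zeta|\approx\alpha^{1-L}$. Thus (5) gives $|b(0)|,\nu(0)\lesssim1/\alpha(0)$, so (14) holds strictly at the start. Under (14), Lemma 3 applies with $\delta=\alpha^{-1/4}$ to every $|x|\le X$.

**Step 1: Clamping prevents amplification.** Since $W_L$ has rank one, Weyl's inequality bounds the squared second singular value of every upper matrix by $L\Gamma$. These matrices and their transposes therefore multiply areas by $\lesssim\alpha$. They multiply the lengths of positive vectors by $\approx\alpha$.

Let $S_\ell$ be diagonal matrices with entries in $[\frac12,1]$. We claim that

$$d_1=\iota_1,\quad d_\ell=W_\ell S_{\ell-1}d_{\ell-1}+\iota_\ell,\quad d_L=0\qquad\Longrightarrow\qquad|d|\lesssim|\iota|. \tag{15}$$

Set $g_1=\mathbf 1$ and $g_\ell=W_\ell S_{\ell-1}g_{\ell-1}$. Let $a_\ell$ be the distance from $d_\ell$ to the line through $g_\ell$. The area bound gives $a_\ell\lesssim a_{\ell-1}+|\iota|$, so $d_\ell=s_\ell g_\ell+O_\Lambda(|\iota|)$ for some scalars $s_\ell$. Then $d_{\ell+1}=s_\ell g_{\ell+1}+O_\Lambda(\alpha|\iota|)$, which gives $|d_\ell|\lesssim|d_{\ell+1}|/\alpha+|\iota|$. Downward induction proves (15).

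**Step 2: Regularity.** For equilibria with the same $r$, equation (11) gives

$$\kappa_{\ell j}=2(r+O(\delta))\,e^0_{\ell j}z^0_{\ell j}=O_\Lambda(|\zeta|^2). \tag{16}$$

If two equilibria have the same drive, apply (15) with the secant slopes of $\phi$ to get $|\Delta z|\lesssim|\Delta e|$. Lemma 1 then gives $|\Delta e|^2\lesssim|\zeta|^2|\Delta e|^2$, so they coincide. Using tangent slopes in the same way shows that the Hessian is positive definite.

**Step 3: The vector $\zeta$ moves slowly.** By (9) and (11), every upper weight has logarithmic derivative $O_\Lambda(|\zeta|^2\alpha^{-2})$.

Each entry of $z_\ell^0/\rho^0$, including $z_L^0/\rho^0=1/\rho^0$, is a polynomial with positive coefficients in the weights, $\phi'(z^0)$ and $\phi(z^0)/z^0$. The logarithmic derivatives of the last two are $O(\omega^{-2})$ times that of $z^0$. Taking the maximum over units and absorbing this term gives

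$$\Big|\frac d{dt}\log\zeta_j\Big|\lesssim|\zeta|^2\alpha^{-2}. \tag{17}$$

**Step 4: A drive along $\zeta$ produces an error almost along $\zeta$.** Let $(z',e')$ be the equilibrium at drive $(1-r)\zeta$. Apply (15) to $d=z'-z^0$. Lemma 3 with $\delta=\omega^{-2}$ gives $\iota_1=O(\omega^{-2})\zeta$, and $|\iota_\ell|=|e'_\ell-e^0_\ell|\lesssim|\zeta|/\alpha$ for $\ell\ge2$. Hence $|d|\lesssim|\zeta|/\alpha$ and

$$|\phi'(z'_\ell)-\phi'(z_\ell^0)|\le C|z_\ell^0||d_\ell|\lesssim\alpha^{\ell-2}|\zeta|^2.$$

If $\rho'\ne0$, let $\vartheta_\ell$ be the sine of the angle between the positive vectors $e_\ell'/\rho'$ and $e_\ell^0$. The area bound shows that $W_{\ell+1}^T$ multiplies this sine by $\lesssim1/\alpha$. Therefore

$$\vartheta_L=0,\qquad\vartheta_\ell\lesssim\vartheta_{\ell+1}/\alpha+\alpha^{\ell-2}|\zeta|^2,$$

and so $\vartheta_1\lesssim|\zeta|^2/\alpha$. Whether or not $\rho'=0$, we obtain

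$$|\Pi e_1'|\lesssim|\zeta|^3/\alpha. \tag{18}$$

**Step 5: The transverse curvature.** Let $D_\ell=\operatorname{diag}\phi'(z_\ell^0)$, $J_1=I$ and $J_\ell=W_\ell D_{\ell-1}J_{\ell-1}$. For $v\perp\zeta$ we have $J_Lv=\langle\zeta,v\rangle/\rho^0=0$, so (15) gives $|J_\ell v|\lesssim|v|$. Define on $\zeta^\perp$ the sample-independent form

$$Q(v)=2\sum_{\ell<L}\sum_je^0_{\ell j}z^0_{\ell j}(J_\ell v)_j^2\ \approx\ |\zeta|^2|v|^2.$$

The lower bound comes from the terms with $\ell=1$.

Compare the equilibrium at drive $(1-r)\zeta+v$ with $(z',e')$, and let $S_\ell$ hold the secant slopes. The vectors $d_\ell=\Delta z_\ell-S_\ell^{-1}D_\ell J_\ell v$, with $d_L=0$, satisfy the recursion in (15) with $\iota_\ell=\Delta e_\ell+O(\omega^{-2})J_\ell v$. Thus

$$\Delta z_\ell=J_\ell v+O_\Lambda(|\Delta e|+\alpha^{-2}|v|).$$

Substituting this and (16) into Lemma 1 gives

$$\langle\Delta e_1,v\rangle=-|\Delta e|^2-rQ(v)+|\zeta|^2\,O_\Lambda\big(\delta|v|^2+|v||\Delta e|+|\Delta e|^2\big).$$

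Young's inequality absorbs the terms containing $\Delta e$, at a cost $O_\Lambda(|\zeta|^4|v|^2)$. Also, $\frac12\frac d{dt}\|V\|_F^2=\mathbb E\langle e_1,Vx\rangle+\langle V,\dot\Pi W_1\rangle$. With (17) and (18), this yields

$$\tfrac12\tfrac d{dt}\nu^2\le-\frac{\mathbb E[rQ(Vx)]}{|\zeta|^2}+|\zeta|^2\,O_\Lambda\big(\alpha^{-1/4}\nu^2+\alpha^{-1}\nu\big). \tag{19}$$

**Step 6: The bounds (14) persist.** Equations (9), (11) and (17) give

$$\dot b=\mathbb E[rx]+O(\alpha^{-1/4})=-\Sigma(b-\beta)+O(\alpha^{-1/4}). \tag{20}$$

So $|b-\beta|\le e^{-\mu t}|\beta|+C\alpha(0)^{-1/4}$, which improves the bound on $b$.

At $b=\beta$ we have $\mathbb E[rxx^T]=M$, and the normal equations give $\mathbb Er=\mathbb Er^2\ge(\mu/2X^2)^2$. Hence there is a constant time $t_0$ after which $\mathbb E[rxx^T]\succeq\frac\mu4I$ and $\mathbb Er\ge c$.

Before $t_0$, the upper weights move by $\lesssim\alpha^{-3}$, so $\Lambda$ changes by at most one. By (19), $\nu$ increases by $\lesssim\alpha^{-2}$. Thus (14) remains strict.

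After $t_0$, Lemma 4 shows that the upper weights increase and $\Lambda\le\alpha^{7\gamma}$. Moreover,

$$\mathbb E[rQ(Vx)]=\operatorname{tr}\big(V^TQV\,\mathbb E[rxx^T]\big)\ge\Lambda^{-C}|\zeta|^4\nu^2.$$

Whenever $\nu=\alpha^{-1/2}$, equation (19) and $\dot\alpha/\alpha\lesssim|\zeta|^2\alpha^{-2}$ therefore give

$$\frac d{dt}\log(\nu\alpha^{1/2})\le|\zeta|^2\big(-\Lambda^{-C}+\Lambda^C\alpha^{-1/4}\big)<0.$$

So (14) holds for all time.

Lemma 4 now gives $\alpha\ge ct^{1/(2L)}$. By Lemma 3, $\mathcal F^*\lesssim|\zeta|^2$ and $f_t(x)=b^Tx+O(\alpha^{-1/4})$. Integrating (20) over $[t/2,t]$ proves (6). We have also shown that

$$\sup_{t\ge0}\sup_{|x|\le X}|f_t(x)|\le C\big(|\beta|+\alpha(0)^{-1/4}\big). \tag{21}$$

∎

#### A.3.4 The escape from the origin (Theorem 2)

Put $\lambda=\log(1/\sigma)$ and $\eta=\lambda^{-A}$. Limits are taken as $\sigma\to0$, uniformly over the datasets in the theorem. Implied constants may now depend on $\bar\theta$, but the exponents in $\lambda^C$ depend on neither $\bar\theta$ nor $A$. We choose $A$ last, so that all terms $\sqrt\eta\,\lambda^C$ below tend to zero.

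A positive array has *comparable entries* if the ratio of its largest to its smallest entry is $O(1)$.

We prove the following statement for $k=L,L-1,\dots,1$.

**Statement $H_k$.** After sign flips, the flow is regular up to a time $t_k\le\lambda^C$ at which:

1. All weights are $o(\lambda)$. Every entry of $W_\ell$, $\ell>k$, tends to $+\infty$. If $k<L$, then $W_{k+1}$ has comparable entries.
2. If $k\ge2$, then $W_k$ has comparable entries, each between $\Omega(\sigma)$ and $\lambda\sigma$. Every row has direction $u_k+o(1)$, where $u_k$ is a positive unit vector determined by $\bar W_k,\dots,\bar W_L$.
3. $W_\ell=\sigma(\bar W_\ell+o(1))$ for $2\le\ell<k$. Also $\|W_1\|=O(\sigma)$ if $k\ge2$, and $\|W_1\|\le\eta\lambda^C$ if $k=1$.

$H_L$ holds at time zero if $\bar W_L$ has no zero entry. Assume $H_k$ with $k\ge2$. Fix $R\ge1$ and follow the flow until $s=\|W_k\|_F$ reaches $R$. We work as long as the entries of $W_k,\dots,W_L$ have not decreased since $t_k$ and

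$$\|W_\ell\|\le\lambda,\quad t\le\lambda^{C_1},\quad\frac{\max W_k}{\min W_k}\le\lambda,\quad\|W_\ell\|\le\lambda\sigma\ \ (2\le\ell<k),\quad\|W_1\|\le\sqrt\eta. \tag{22}$$

Lemma 2 gives regularity under these conditions. Steps 1 to 3 improve each of them, so none can fail first.

**Step 1: Removing the input.** Lemma 2, $|\mathbb Ex|\le\eta$ and $|e_1(0)|\le\|W_2\|$ give

$$\tfrac d{dt}\|W_1\|_F\le\sqrt\eta\,\lambda^C\|W_1\|_F+\eta\|W_2\|. \tag{23}$$

Hence $\|W_1\|\le O(\sigma)+\eta\lambda^C\sup_{[t_k,t]}\|W_2\|$. This is at most $\eta\lambda^C$. It is also $O(\sigma)$ if $k\ge3$, and $O(\|W_2\|)$ if $k=2$. By Taylor expansion in $m$, setting the drive to zero changes each upper derivative in (9) by at most $\lambda^C\|W_1\|(\eta+\|W_1\|)$.

If $k\ge3$, the activities and errors below layer $k-1$ are $O(\lambda\sigma)$ at zero drive. The prediction entering layer $k-1$ is then $O(\lambda^2\sigma^2)$, and $h_{k-2}=W_{k-1}^Te_{k-1}+O(\lambda^2\sigma^2)$.

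For the rest of this stage, let $z,e,h,q$ refer to the *truncated network* formed by layers $k-1,\dots,L$ with zero drive. Its equilibrium is positive. We have $|z_{k-1}|=|e_{k-1}|\le1$, and $\|h_\ell\|_1\le1/\min W_{\ell+1}=o(1)$ for $k\le\ell<L$. So $\phi'(z)\ge0.4$ and $h\ge z/2$ throughout.

It follows that $|e_{\ell+1}|\le\min_je_{\ell j}$ for $k\le\ell<L$. Also $1=z_L\le\lambda^C\rho$. The entries of $e_\ell h_{\ell-1}^T$ are therefore at least $\lambda^{-C}$ for $\ell>k$, and at least $\lambda^{-C}\|W_k\|$ for $\ell=k$. Comparing these with the errors above, and using Lemma 2 for the truncated network, gives

$$\begin{aligned}
\dot W_\ell&=(1+O(\eta\lambda^C))\,e_\ell h_{\ell-1}^T&&(\ell\ge k),\\
\dot W_{k-1}&=e_{k-1}e_{k-1}^TW_{k-1}+O(\sigma\eta\lambda^C)&&(k\ge3),\\
\dot W_\ell&=O(\sigma\eta\lambda^C)&&(2\le\ell<k-1).
\end{aligned} \tag{24}$$

In particular, the entries of $W_k,\dots,W_L$ increase strictly.

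**Step 2: Duration and size.** Since $h_{k-1,i}\ge c(W_k)_{ji}e_{kj}$, we have $\frac d{dt}\log(W_k)_{ji}\ge ce_{kj}^2$. Thus $\int|e_k|^2dt=O(\lambda)$. As $|e_k|\ge\lambda^{-C}$, the stage lasts at most $\lambda^C$. This exponent does not depend on $C_1$, so we may fix $C_1$ larger.

Put $G_\ell=\langle e_\ell,W_\ell h_{\ell-1}\rangle$ for $\ell\ge k$, and $G_{k-1}=0$. Then $\frac d{dt}\|W_\ell\|_F^2=(2+o(1))G_\ell$ for $\ell\ge k$. Since $z\le\phi(z)/\phi'(z)\le2z$ on $[0,1]$, equation (8) gives

$$G_\ell+|e_\ell|^2\le G_{\ell+1}\le2(G_\ell+|e_\ell|^2). \tag{25}$$

Hence $G_\ell\le CR^2|e_k|^2$. Squared norms grow by $O(R^2\lambda)$, so the weights remain $o(\lambda)$.

Also $\int|e_{k-1}|^2dt\le\int G_k\,dt\le R^2$. For $k\ge3$, equation (24) then gives $\|W_{k-1}\|=O(e^{R^2}\sigma)$, and the layers $2\le\ell<k-1$ move by $o(\sigma)$.

**Step 3: Comparable entries.** Write $p_\ell=z_\ell-e_\ell\ge0$. Within a layer, for $K'\ge1$,

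$$q_i\le K'q_{i'}\quad\Longrightarrow\quad h_i\le K'h_{i'}+p_i.$$

This is clear if $z_i\le z_{i'}$. Otherwise $e_i\le K'e_{i'}\le K'z_{i'}$, and concavity gives $h_i\le\phi(K'z_{i'})+p_i\le K'h_{i'}+p_i$.

Now apply (13) to rows. The logarithm of each entry grows by $O(\lambda)$, so the relative error in (24) contributes $o(1)$ in total. Since $p_{k-1}=0$, the largest row ratio of $W_k$ grows by at most a factor $1+o(1)$. If $k<L$, the same holds for $W_{k+1}$, because $\min W_{k+1}\to\infty$ and

$$\int|e_{k+1}||p_k|\,dt\le R\int|e_k||h_{k-1}|\,dt=O(R^2).$$

By (8), the vectors $e_k$, $e_{k-1}$ and $h_{k-1}$ have comparable entries. By (24), so does $W_k$. The comparison constants do not depend on $R$. All conditions in (22) have now been improved, so $s$ reaches $R$.

**Step 4: A limiting direction.** We claim that, uniformly during the stage,

$$e_{k-1}e_{k-1}^T/\dot s=g(s)g(s)^T+o(1), \tag{26}$$

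where $g$ is continuous and determined by $\bar W_k,\dots,\bar W_L$. Note that $s\dot s=(1+o(1))G_k$.

Suppose first that $k<L$. Then $|z_{k-1}|\le s|e_k|=o(s)$, so $h_{k-1}=(1+o(s^2))W_k^Te_k$. Apply (13) to $W_k\operatorname{diag}(u_k)^{-1}$, with $p=0$ and $\delta=o(s^2)+O(\eta\lambda^C)$. Comparability gives $\int s^2\,d\log(W_k)_{ji}=O(R^2)$, so the rows keep the direction $u_k+o(1)$. Since $G_k=(1+o(1))|e_{k-1}|^2$, equation (26) holds with $g=\sqrt s\,u_k$.

Suppose now that $k=L$, and put $w=W_L^T=su$. By Lemma 2 and sign flips, the truncated equilibrium is analytic for all $w$. Both $e_{L-1}$ and $\Psi(w)=\rho h_{L-1}$ equal $w+O(|w|^3)$. The equation $\dot w=\Psi(w)$ becomes

$$\frac{du}{ds}=\frac{\Psi-\langle\Psi,u\rangle u}{s\langle\Psi,u\rangle},$$

whose right side extends smoothly to $s=0$. For fixed $R$, the relative error in (24) adds $O(\eta\lambda^C/s)$, whose integral from $s=\Omega(\sigma)$ is $o(1)$. So $u(s)$ converges uniformly to the solution with $u(0)=u_L$. Evaluating $g=e_{L-1}\sqrt{s/G_L}$ on this solution gives (26).

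In both cases $s/2\le|g|^2\le s$ by (25). By Step 3, the entries of $g$ are comparable uniformly in $s>0$.

**Step 5: The next layer becomes positive.** Let $k\ge3$. By (24), (26) and Grönwall's inequality, the stage ends with

$$W_{k-1}=\sigma\big(Y(R)\bar W_{k-1}+o(1)\big),\qquad Y'=gg^TY,\quad Y(0)=I.$$

The matrix $Y$ is non-negative. Its row sums $\chi=Y\mathbf 1=\mathbf 1+\int g\,(g^T\chi)\,ds$ are comparable and diverge. The normalised rows $\pi_j=Y_{j\cdot}/\chi_j$ satisfy

$$\pi_j'=\sum_i\frac{g_jg_i\chi_i}{\chi_j}(\pi_i-\pi_j).$$

Every coefficient is $\Omega(s)$. In each coordinate, the maximum over $j$ therefore decreases, the minimum increases, and their gap tends to zero. So all $\pi_j$ converge to one probability vector $\xi$, and as $R\to\infty$,

$$Y(R)\bar W_{k-1}=\chi(R)\,(\bar W_{k-1}^T\xi)^T+o(|\chi(R)|).$$

The vector $\xi$ depends only on $\bar W_k,\dots,\bar W_L$. Unless $\bar W_{k-1}$ lies in a finite union of hyperplanes, $\bar W_{k-1}^T\xi$ has no zero entry. Flip units of layer $k-2$ to make it positive, and let $u_{k-1}$ be its direction. By Fubini's theorem, the excluded $\bar\theta$ form a null set. No $\bar\theta$ with positive upper weights is excluded.

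All estimates hold for every fixed $R$ as $\sigma\to0$. They therefore hold for some $R=R(\sigma)$ tending to infinity slowly enough. This proves $H_{k-1}$. For $k=2$, Steps 1 to 3 suffice.

**Step 6: Entry into $\mathcal U$.** At time $t_1$ we have $\omega\to\infty$ and $\Lambda\le C\lambda^2$. Follow the flow until $\alpha=\lambda^{14/\gamma}$.

As long as the elapsed time is at most a fixed power of $\lambda$, Lemma 2 gives regularity and (23) keeps $\|W_1\|\le\eta\lambda^C$. Since $\zeta_j\ge\lambda^{-C}$, Lemma 3 applies with $r=1$, $v=m$ and $\delta=o(1)$.

By Lemma 4, the weights increase and the target is reached within time $O(\lambda^{28L/\gamma})$. At that time $\Lambda\le\lambda^{13}<\alpha^\gamma$ and $\|W_1\|<\alpha^{-L}$, so $\theta\in\mathcal U$.

The dataset is admissible because $\beta\to0$. Theorem 1 gives (6), with a larger constant, once $t$ exceeds twice the entry time. Before entry, $|f_t(x)|\le\eta\lambda^C$. After entry, (21) applies. Together these prove (7). ∎

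#### A.3.5 Comparison with backpropagation (Theorem 3)

**(a)** Expanding tanh and using $\mathbb Ex=0$ gives

$$\mathcal L(\sigma\bar\theta)=\tfrac12+\tfrac13\sigma^{L+2}P(\bar\theta)+O(\sigma^{L+4}+\sigma^{2L}),\qquad P(\bar\theta)=\mathbb E\big[\bar W_{L:2}(\bar W_1x)^3\big].$$

The polynomial $P$ is non-zero and odd in $\bar W_L$, so $P<0$ with probability $1/2$. For such $\bar\theta$ and $L\ge3$, the gap $D=\frac12-\mathcal L$ starts at $\Omega(\sigma^{L+2})$ and increases.

We use Łojasiewicz's inequality [15]: for the analytic function $\mathcal L$, there are a ball about the origin, $c>0$ and $a\in(0,1)$ such that $|\nabla\mathcal L|\ge c|D|^a$ on the ball. These may depend on the data, but not on $\sigma$.

Inside the ball, $\dot D\ge c^2D(0)^{2a}$, so the flow leaves in time polynomial in $1/\sigma$. Also $\frac d{dt}D^{1-a}\ge c(1-a)|\dot\theta|$. The path to the boundary has length bounded below, so at the exit $D$ is bounded below independently of $\sigma$.

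**(b)** With the labels absorbed, the XOR inputs $x^1,\dots,x^4$ form a regular tetrahedron: $|x^i|^2=3$ and $\langle x^i,x^j\rangle=-1$ for $i\ne j$.

Consider weights for which row $j$ of $W_1$ is $-\tau x^j$ and the four columns of $W_2$ are equal. They form the fixed subspace of the tetrahedral symmetries, acting on the inputs and permuting the first-layer units. This subspace is therefore invariant under BP.

Start in it with $\tau>0$ and positive upper weights, all as small as desired. All four samples have the same output $\varphi<1$. The first layer enters $\varphi$ only through

$$\psi(\tau)=3\tanh\tau-\tanh3\tau,$$

which is positive and increasing for $\tau>0$. Hence $\tau$ and all upper weights increase under BP. The derivative of $\varphi$ in $W_L$ also increases, so the gradient of $\varphi$ within the subspace is bounded away from zero.

Since $\dot\varphi=(1-\varphi)|\nabla\varphi|^2$, we have $\varphi\to1$. The path has finite length $\int\dot\varphi/|\nabla\varphi|\,dt$, so it converges to a point of zero loss.

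At that point, the Jacobian of the four outputs with respect to one row of $W_2$ is a positive multiple of the matrix with diagonal entries $-\tanh3\tau$ and other entries $\tanh\tau$. Its eigenvalues, $\psi(\tau)$ and $-\tanh\tau-\tanh3\tau$, are non-zero. Thus $|\nabla\mathcal L|^2\ge c\mathcal L$ nearby. Trajectories starting close enough have length $O(\sqrt{\mathcal L})$ and converge to zero loss. By continuous dependence, BP succeeds from a neighbourhood of our initial point.

By the last statement of Theorem 2, PC started at the same point, scaled small enough, reaches the open set $\mathcal U$ along a regular trajectory. The same holds on a neighbourhood of that point, where Theorem 1 with $\beta=0$ gives $\mathcal F^*\to0$ and $f_t\to0$. Intersecting the two neighbourhoods completes the proof. ∎
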